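# A Short Proof of the Regret Bound for Multi-Drafter Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding (SD) speeds up a language model by letting a cheap drafter propose tokens that the model checks in parallel. Kim, Jung and Yun (2026) choose among $K$ drafters with a bandit algorithm, MetaSD-UCB, and show that its expected excess number of rounds is logarithmic in the output length. Most of their proof goes into estimating the random number of rounds. We give a proof that needs no such estimate. It consists of one telescoping sum and one union bound, and the only inequality it imports is Hoeffding's. It keeps the leading constant, removes the iterated logarithm, and replaces the unspecified constants by $K$.

## 1 Introduction

In each round of SD, a drafter proposes $N=N_{max}$ tokens. The target model keeps a prefix of them and adds one token of its own (Leviathan et al., 2023; Chen et al., 2023). When several drafters are available, the one that best matches the target can be learned during generation.

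Kim et al. (2026) do this with upper confidence bounds (UCB) on each drafter's acceptance rate. Let $B$ be the output length, $i^\star$ the best drafter, and $\Delta_i$ the gap in acceptance rate between $i^\star$ and $i$. Put $H=\sum_{i\ne i^\star}\Delta_i^{-2}$. Their main result (Theorem 2) states that, for some $C,C'>0$,

$$
\mathrm{Reg}(\pi,B)<\sum_{i\ne i^\star}\frac{8}{N\Delta_i^2}\bigl(\ln B+\ln\ln H+C'\bigr)+C. \tag{1}
$$

Their argument follows the analysis of budgeted bandits by Ding et al. (2013). Table 1 shows what becomes of each step here.

| Step in Kim et al. (2026) | In this paper |
|---|---|
| Identify the optimal policy through a second reward (Lemma 8) | Identity (3) |
| Compare with an extended auxiliary process (Lemma 13) | The same identity |
| Estimate one drafter's stopping time from both sides, by induction (Lemma 12) | Not needed |
| Apply Jensen's inequality and solve an implicit inequality (Lemma 11) | Not needed |
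| Count suboptimal selections conditionally on the stopping time (Lemma 10) | A count valid on every sample path |

*Table 1: The two proofs of (1).*

Our contributions are:

- **A direct reduction.** One identity shows that always using $i^\star$ is optimal and that each other selection costs at most one round (**Section 2**).
- **A short proof of a sharper bound.** Counting these selections gives $\mathrm{Reg}(\pi,B)<\sum_{i\ne i^\star}8\ln B/(N\Delta_i^2)+K$, which implies (1) (**Section 3**).

The proofs of Lemma 1 and Theorem 1 make up the whole argument.

## 2 Problem statement

### 2.1 Motivation

The regret is a difference of two expected stopping times. Estimating each one separately produces terms linear in $B$, which must then be cancelled. We instead measure progress by the number of rounds that the best drafter would still need. This quantity never has to be computed, because its monotonicity and its one-step recursion suffice.

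### 2.2 Problem formulation

There are $K\ge2$ drafters. In round $t$, a policy selects a drafter $a_t\in[K]$ using its past observations and, possibly, independent randomness. Generation stops once at least $B\ge1$ tokens have been produced. Write $\tau=\tau(\pi,B)$ for the number of rounds. Every round produces a token, so $\tau\le B$.

**Definition 1 (Stopping time regret).** Let $\pi^\star$ minimize the expected number of rounds over all policies. Then

$$
\mathrm{Reg}(\pi,B)=\mathbb E[\tau(\pi,B)]-\mathbb E[\tau(\pi^\star,B)].
$$

### 2.3 Alignment feedback as a reward

The *score* of a drafted token is its acceptance probability $1-d_{TV}(p,q)$, where $p$ and $q$ are the next-token distributions of the target and the drafter. The *block divergence (BD) reward* of a round is the average of its $N$ scores.

Kim et al. assume that the scores of drafter $i$ are i.i.d., with a law $\nu_i$ on $[0,1]$ of mean $\alpha_i$. We state this assumption in the form in which they use it (see their Lemma 5 and Section G.5).

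**Assumption 1.** Each use of drafter $i$ returns, independently of the past, a copy of a pair $(r_i,Y_i)$. The reward $r_i$ is the average of $N$ independent draws from $\nu_i$. The number of tokens produced, $Y_i\in\{1,\dots,N+1\}$, satisfies

$$
\mathbb P(Y_i>j)=\alpha_i^{\,j}\qquad(1\le j\le N). \tag{2}
$$

The dependence between $r_i$ and $Y_i$ is arbitrary. As in their paper, any temperature is allowed, and probabilities may be read conditionally on the generation instance.

Each round here has $N$ new scores, as their concentration bound also requires. If consecutive rounds shared scores instead, (1) would be false (Appendix B).

Let $i^\star$ maximize $\alpha_i$ and put $\Delta_i=\alpha_{i^\star}-\alpha_i$. As (1) presupposes, $\Delta_i>0$ for $i\ne i^\star$. Let $M$ be the number of rounds $t\le\tau$ with $a_t\ne i^\star$.

**Lemma 1.** *Under Assumption 1, every policy $\pi$ satisfies $\mathrm{Reg}(\pi,B)\le\mathbb E[M]$.*

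*Proof.* Let $V(b)$ be the expected number of rounds that drafter $i^\star$ alone needs to produce at least $b$ tokens, with $V(b)=0$ for $b\le0$. This function is nondecreasing. For $b\ge1$, put

$$
g(i,b)=1+\mathbb E[V(b-Y_i)]-V(b).
$$

Conditioning on the first round gives $g(i^\star,b)=0$. Monotonicity gives $g(i,b)\le1$. It also gives $g(i,b)\ge g(i^\star,b)=0$, since $Y_i$ is stochastically smaller than $Y_{i^\star}$ by (2).

Run any policy, and let $b_t$ be $B$ minus the number of tokens produced before round $t$. Then $b_1=B$ and $V(b_{\tau+1})=0$, so

$$
\mathbb E[\tau]-V(B)
=\mathbb E\sum_{t=1}^{\tau}\bigl(1+V(b_{t+1})-V(b_t)\bigr)
=\mathbb E\sum_{t=1}^{\tau}g(a_t,b_t). \tag{3}
$$

The second equality conditions the $t$-th term on the past and on $a_t$. This is valid because $\tau\le B$ and the event $\{t\le\tau\}$ is known before round $t$.

The right side of (3) is at most $\mathbb E[M]$ for $\pi$ and at least $0$ for $\pi^\star$. Subtracting proves the lemma. ∎

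**Closest works.** With the constant policy $i^\star$ as the benchmark, the inequality of Lemma 1 is Lemma 13 of Kim et al. (2026), who prove it differently. Identity (3) is an instance of the performance difference formula (Kakade and Langford, 2002). Yang et al. (2022) apply that formula to bandits with abandonment, where the horizon is also random. Appendix A discusses other related work.

## 3 Method

This section recalls the algorithm and bounds $\mathbb E[M]$.

### 3.1 Algorithm

Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of drafter $i$, and put

$$
w(t,n)=\sqrt{\frac{2\ln t}{Nn}}.
$$

This radius corresponds to the exploration parameter $\beta=1/\sqrt N$, which Kim et al. fix in their proof of (1).

> **Algorithm 1: MetaSD-UCB** (Kim et al., 2026)
>
> 1. Use drafters $1,\dots,K$ once each.
> 2. After $t\ge K$ rounds, with drafter $i$ used $n_i$ times, select a drafter maximizing $U_i=\hat\mu_{i,n_i}+w(t,n_i)$. Break ties arbitrarily.
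> 3. Stop as soon as $B$ tokens have been produced.

If Step 1 is always completed, even after $B$ is reached, fewer than $K$ rounds are added. The additive constant below then becomes $2K$.

### 3.2 Regret upper bound for MetaSD-UCB

**Theorem 1 (Regret upper bound).** *Under Assumption 1, MetaSD-UCB with the BD reward satisfies, for every $B\ge1$,*

$$
\mathrm{Reg}(\pi,B)<\sum_{i\ne i^\star}\frac{8\ln B}{N\Delta_i^2}+K. \tag{4}
$$

*In particular, (1) holds with $C=K$ and $C'=\max\{1,-\ln\ln H\}$.*

We use Hoeffding's (1963) inequality: an average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $x>0$ with probability at most $2e^{-2mx^2}$. The counting is the optimism argument of Auer et al. (2002), arranged in the "clean event" style of Slivkins (2019).

*Proof.* Draw in advance an infinite sequence of outcomes for each drafter, and let its $n$-th use read the $n$-th outcome. Every $\hat\mu_{i,n}$ is then an average of $Nn$ independent scores, whether or not the algorithm ever reads them.

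Call an integer $t\ge K$ *bad* if $|\hat\mu_{i,n}-\alpha_i|>w(t,n)$ for some $i\in[K]$ and some $1\le n\le t$. By Hoeffding's inequality, each of these $Kt$ events has probability at most $2t^{-4}$. The number $Z$ of bad integers therefore satisfies

$$
\mathbb E[Z]\le\sum_{t\ge K}\frac{2K}{t^3}
<K\sum_{t\ge K}\Bigl(\frac1{(t-1)t}-\frac1{t(t+1)}\Bigr)=\frac1{K-1}\le1.
$$

Suppose that $i\ne i^\star$ is selected after $t\ge K$ rounds and that $t$ is not bad. Then

$$
\alpha_{i^\star}\le U_{i^\star}\le U_i\le\alpha_i+2w(t,n_i).
$$

Since $t<B$, this gives $1\le n_i\le 8\ln B/(N\Delta_i^2)$. Each selection of $i$ raises $n_i$ by one, so there are at most $8\ln B/(N\Delta_i^2)$ such selections.

Every other suboptimal selection occurs in Step 1 or directly after a bad $t$. Hence, on every sample path,

$$
M\le\sum_{i\ne i^\star}\frac{8\ln B}{N\Delta_i^2}+(K-1)+Z.
$$

Taking expectations and applying Lemma 1 gives (4). Then (1) follows because $\ln\ln H+C'\ge0$. ∎

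### 3.3 Extensions

**General rewards.** Suppose that the rewards $r_i$ are arbitrary $[0,1]$-valued variables whose means $\mu_i$ are uniquely maximized at $i^\star$, and take $\beta=1$. Lemma 1 does not involve the rewards. The proof of Theorem 1 applies with $\mu_i$ in place of $\alpha_i$ and $1$ in place of $N$. It gives

$$
\mathrm{Reg}(\pi,B)<\sum_{i\ne i^\star}\frac{8\ln B}{(\mu_{i^\star}-\mu_i)^2}+K,
$$

which recovers Theorem 4 of Kim et al.

**Random output length.** Suppose that $B$ is random and that Assumption 1 holds conditionally on $B$, with means that do not depend on $B$. Averaging (4) and using the concavity of the logarithm replaces $\ln B$ by $\ln\mathbb E[B]$. This recovers their Theorem 6.

## 4 Discussion

**The constants.** Theorem 1 gives $C'=1$ whenever $H\ge2$. This covers every instance except $K=2$ with a gap above $1/\sqrt2$. In that corner, no choice of $C,C'$ independent of the gap can make (1) true. As the gap tends to $1$, the term $\ln\ln H$ tends to $-\infty$, while the regret is nonnegative. At gap $1$, expression (1) is undefined. Bound (4) holds in all these cases.

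**The random horizon.** Two delicate steps of the original proof no longer arise. Its Lemma 10 applies concentration conditionally on $\tau$, although $\tau$ is in general correlated with the rewards. Our $Z$ is defined without reference to $\tau$. Its Lemma 12 bounds one drafter's expected stopping time by $(B+1)/\mathbb E[Y_i]$, which fails at $B=1$ when $\mathbb E[Y_i]>2$. Identity (3) is exact and needs no correction for the last round.

## Limitations

We keep the stationary model and the exploration parameter of the original proof. The result does not cover the much smaller $\beta$ used in the experiments of Kim et al. We do not claim that the constant $8$ or the dependence on the gaps is optimal. Both techniques used here are standard; our contribution is to show that they suffice for this theorem.

## Overview of appendix

Neither appendix is used in the proof of Theorem 1.

- **Appendix A** reviews related work.
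- **Appendix B** shows why each round must have new scores.

## A Related work

**Speculative decoding and bandits.** Hou et al. (2025) bound the stopping time regret of a different UCB algorithm against the best fixed arm. They use accepted lengths as rewards, assume only stationary conditional means, and rely on self-normalized confidence bounds. They also record that the number of rounds is at most the output length. Huang et al. (2026) study wall-time regret in that framework. Zhao and Cai (2026) express the expected number of rounds through a Markov reward process in order to train drafters. We know of no earlier proof of (1) other than that of Kim et al.

**Bandit algorithms.** Analyses of budgeted bandits commonly bound the expected stopping time first and then insert it into the logarithm (Ding et al., 2013; Flajolet and Jaillet, 2015). In SD every round uses at least one unit of the budget, so that step can be dropped. Drawing each arm's outcomes in advance is the usual reward-stack model (Lattimore and Szepesvári, 2020, Section 4.6).

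## B Assumption on model alignment

The wording of the assumption in Kim et al. admits a second reading, in which each drafter has one score per output position. A round starting at position $\ell$ is then rewarded with the average of the scores at $\ell,\dots,\ell+N-1$, so consecutive rounds can share scores. Given the scores, each drafted token passes verification independently, with probability equal to its score. The bound (1) fails under this reading.

**Proposition 1.** *With shared scores, there is a fixed instance with $K=2$ and $N=2000$, in which each drafter's scores are i.i.d. and Algorithm 1, breaking ties toward drafter 1, has regret $\Omega(B^{2/3})$.*

*Proof.* Let $X_1,X_2,\dots$ be i.i.d. in $\{0,1\}$ with $\mathbb P(X_\ell=0)=\varepsilon=1/(16N)$. At position $\ell$, drafter 1 has score $X_\ell$ and drafter 2 has score $X_\ell/2$. Take $B$ large, and put $n=\lceil32\ln B/N\rceil$ and $L=2n+N-2$.

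**An unlucky start.** Let $E$ be the event that $X_1=\dots=X_L=0$ and that, for every $m\ge1$, at most $m/(8N)$ of $X_{L+1},\dots,X_{L+m}$ vanish.

Wiener's maximal inequality (Durrett, 2019, Chapter 6) states that, for i.i.d. $W_j\ge0$ and $\lambda>0$,

$$
\mathbb P\Bigl(\sup_{m\ge1} \frac{W_1+\dots+W_m}{m}>\lambda\Bigr)\le\frac{\mathbb E[W_1]}{\lambda}.
$$

Applied to $W_j=1-X_{L+j}$, it gives $\mathbb P(E)\ge\varepsilon^L/2$. This is $\Omega(B^{-1/3})$, because $64\ln(16N)/N<1/3$.

**Drafter 1 is abandoned on $E$.** Each of the first $L$ rounds produces one token. The first $2n-1$ rewards are zero, so the drafters alternate. Round $2n$ uses drafter 2 and earns $1/(2N)$.

Suppose that drafter 2 has also been used in the next $k\ge0$ rounds and that generation has not stopped. Let $S$ be its total reward, and put $w=w(2n+k,n)$, so that $w<1/4$. Then

$$
U_2-U_1=\frac{S}{n+k}+w\sqrt{\frac n{n+k}}-w\ge\frac{S-kw}{n+k}.
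$$

We check that $S>kw$ in two cases.

- If $k<3N$, then $kw\le3N\,w(2n+3N,n)$, which tends to $0$ as $B\to\infty$. Meanwhile $S\ge1/(2N)$.
- If $k\ge3N$, then $j=k-N+2\ge2k/3$ of these rounds start after position $L$. They read only among the next $j(N+1)$ positions, which contain at most $j/4$ zeros. Each zero lowers at most $N$ rewards, each by $1/(2N)$. Thus $S\ge j/2-j/8\ge k/4>kw$.

By induction, drafter 1 is never used after round $2n$.

**The regret.** A round of drafter 1 that starts at $\ell$ ends at the first zero at or after $\ell$, or at $\ell+N$, whichever comes first. This endpoint is nondecreasing in $\ell$, and drafter 2 cannot get further. So the policy that always uses drafter 1 is at least as fast as Algorithm 1 on every sample path.

On $E$, that policy needs at most $L+B/(8N)+B/(N+1)+1\le B/4$ rounds. Given any score sequence in $E$, each round of Algorithm 1 produces at most $\sum_{s\ge0}2^{-s}=2$ tokens in conditional expectation. It therefore needs at least $B/2$ rounds in expectation. Hence

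$$
\mathrm{Reg}(\pi,B)\ge\mathbb P(E)\,\frac B4=\Omega(B^{2/3}).\qquad∎
$$
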